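\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ir}{\mathcal{I}(r)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Reproducing Stabilizing Feedback Laws by Pointwise Minimum Norm Control for Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which closed-loop behaviors pointwise minimum norm control can produce as the control Lyapunov function (CLF) varies. The systems are hybrid, with inputs that enter the flows affinely. Given a globally stabilizing feedback with a locally Lipschitz closed loop, we construct smooth CLFs whose decrease inequality alone forces solutions of bounded input energy to follow solutions of that feedback. The error is arbitrarily small on compact sets away from the target. A rank condition is assumed, which holds for mechanical systems with independent inputs. If the feedback vanishes on the target, the minimum norm laws of these CLFs reproduce both its states and its inputs on bounded horizons. Under the rank condition and without input constraints, static feedback recovers the nominal transients despite bounded matched uncertainty. For smooth, locally exponentially stable continuous-time loops, the same conditions give reproduction by optimal laws for costs $\int q(x)+|u|^2\,dt$, even when Kalman's return difference inequality fails. For inputs acting at jumps, reproduction can fail even for linear systems.
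\end{abstract}

\section{Introduction}

The results of Artstein \cite{Artstein} and Sontag \cite{Sontag} reduce the stabilization of a control-affine system to the search for a control Lyapunov function (CLF). Freeman and Kokotovi\'c \cite{FK} proposed to apply, at each state, the smallest input that makes the CLF decrease at a given rate. They proved that this pointwise minimum norm law is also optimal for a meaningful cost. Sanfelice \cite{Sanfelice} extended the construction to hybrid systems and observed that the resulting law changes with the CLF and with the rate. This leaves a basic question about the method: which closed-loop behaviors can be obtained by choosing the CLF?

The classical theory suggests that they form a restricted class. Kalman \cite{Kalman} showed that a single-input linear law is optimal for a cost $\int x^\top Qx+u^2\,dt$ only if it satisfies the return difference inequality, and Moylan and Anderson \cite{MA} found the nonlinear counterpart. Similarly, an unconstrained minimum norm law remains stabilizing when its gain is increased, which many stabilizing laws do not. Existing results on choosing the CLF recover a law that is already optimal, by matching its value function \cite{FP,BL}. Others fix the CLF and vary the input penalty \cite{KB}. Arbitrary laws are known to be optimal for costs that couple the state and the input \cite{KJ,BM}, but such costs carry no stability margin.

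A related question concerns robustness. Lyapunov redesign \cite{CL} and robust minimum norm control \cite{FK} are static, and they preserve a Lyapunov inequality under matched uncertainty. Methods that preserve the whole nominal transient add states to the controller. These include integral sliding modes \cite{US} and, with output feedback, disturbance observers \cite{BS} and extended high-gain observers \cite{FKh}.

In this paper, we show that one Lyapunov inequality can determine the solutions of a system. We consider hybrid systems with inputs that enter the flows affinely, together with a globally stabilizing \emph{nominal} feedback whose closed loop is locally Lipschitz away from the target. We assume a rank condition along nominal solutions. It holds for every such feedback if the inputs are independent and the system is mechanical, is in strict-feedback form of order at least two, or contains a timer. The results are as follows, with all approximations uniform over compact sets of initial conditions.
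\begin{enumerate}
\item There are smooth CLFs such that every solution that obeys the CLF inequality with bounded input energy is close to a nominal solution until it nears the target (Theorem~\ref{thm:pin}). It does not matter how the input is selected.
\item For unconstrained inputs, the robust minimum norm laws of these CLFs recover the nominal transients under bounded matched disturbances and gain errors. No controller state is used (Theorem~\ref{thm:robust}).
\item If the nominal feedback vanishes on the target, continuous and globally stabilizing minimum norm laws reproduce its states and its inputs on bounded horizons (Theorem~\ref{thm:minnorm}). Here the rank condition can be weakened: no smaller input should move the state in the same direction at least as fast. For unconstrained continuous-time systems, this is also necessary on an open dense set (Theorem~\ref{thm:necessary}).
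\item For smooth unconstrained continuous-time systems whose nominal loop has a Hurwitz linearization, a feedback vanishing at the origin is reproduced for all time by optimal laws for costs $\int q(x)+|u|^2\,dt$ with smooth value functions (Theorem~\ref{thm:optimal}). This covers every stabilizing gain of a controllable single-input linear system of order at least two.
\item The analogue of item 3 for inputs acting at jumps is false (Theorem~\ref{thm:jumps}).
\end{enumerate}
For the systems covered, minimum norm design therefore loses no nominal performance. By the same token, minimality and inverse optimality alone guarantee nothing about nominal performance beyond stability.

The proofs add to a Lyapunov function a lacunary series, of Weierstrass type, in local first integrals of the nominal flow. The series hardly changes the derivative along that flow, but has infinite variation along every rectifiable curve that crosses its orbits. The trapping of a gradient flow by small rapid oscillations of its energy is known in mechanics \cite{ACJ}. Here the oscillations are arranged to constrain every motion that decreases the function.

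Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:pin} constructs the CLFs. Their feedback laws are studied in Section~\ref{sec:laws}, and Section~\ref{sec:examples} contains two examples.

\medskip
\noindent{\bf Notation:}
The Euclidean norm and inner product are $|\cdot|$ and $\ip{\cdot}{\cdot}$, and $|x|_\A$ is the distance from $x$ to $\A$. The norm of $L^2([0,\infty),\R^m)$ is $\|\cdot\|_2$. The pseudoinverse of $G$ is $G^\dagger$. Smooth means $C^\infty$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Positive definite functions are taken to be continuous.

\section{Preliminaries on Hybrid Systems and Minimum Norm Laws}
\label{sec:prelim}

We consider the hybrid system
\begin{equation}\label{eq:H}
\HS\ \left\{
\begin{array}{ll}
\dot x=f(x)+G(x)u & \qquad (x,u)\in C\times\U\\
x^+=g(x) & \qquad x\in D,
\end{array}\right.
\end{equation}
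where $C,D\subset\R^n$ are closed, $\U\subset\R^m$ is closed and convex, and $f$, $G$, $g$ are continuous on $\R^n$. A fixed continuous feedback at jumps can be absorbed into $g$. The target is a nonempty compact set $\A\subset\R^n$.

Solution pairs $(\phi,u)$ are defined on hybrid time domains as in \cite{Sanfelice,GST}, with inputs that are locally square integrable during flows. A solution is \emph{compact} if its domain is $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le\dots\le t_{J+1}<\infty$. Its \emph{length} is then $t_{J+1}+J$. We write $\phi^j$ for $\phi(\cdot,j)$, extended to $\R$ by its values at the endpoints. We regard $u$ as an $L^2$ function of ordinary time that vanishes after $t_{J+1}$. If $\phi$ and $\psi$ are compact solutions with the same $J$, and with times $t_j$ and $s_j$ respectively, let
$$
\dist(\phi,\psi):=\max_{0\le j\le J}\Big(|t_{j+1}-s_{j+1}|+\sup_{t}|\phi^j(t)-\psi^j(t)|\Big).
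$$
The distance is infinite if the numbers of jumps differ. As in \cite{Sanfelice}, $\A$ is \emph{globally asymptotically stable} for a closed loop if it is Lyapunov stable, all solutions are bounded, and the complete ones converge to $\A$.

\begin{definition}[CLF and minimum norm law]
A continuously differentiable $V:\R^n\to\R$ is a CLF for $\HS$ if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and a positive definite $\alpha_3$ such that $\alpha_1(|x|_\A)\le V(x)\le\alpha_2(|x|_\A)$ on $\R^n$ and
\begin{align*}
\inf_{u\in\U}\ip{\nabla V(x)}{f(x)+G(x)u}&\le-\alpha_3(|x|_\A)&&\forall x\in C,\\
V(g(x))-V(x)&\le-\alpha_3(|x|_\A)&&\forall x\in D.
\end{align*}
A \emph{rate} for $V$ is a continuous $\sigma:C\to\R$, with $\sigma(x)\ge\alpha_3(|x|_\A)$, for which the set in
\begin{equation}\label{eq:minnorm}
\rho(x):=\arg\min\big\{|u| : u\in\U,\ \ip{\nabla V(x)}{f(x)+G(x)u}\le-\sigma(x)\big\}
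\end{equation}
is nonempty at every $x\in C$. The map $\rho$ is the \emph{minimum norm law} of $(V,\sigma)$.
\end{definition}

The rate in \cite{Sanfelice} is $\alpha_3(|x|_\A)$, while \cite{FK} allows general functions of the state. A minimum norm law renders $\A$ globally asymptotically stable, by the Lyapunov theorem \cite[Theorem 3.18]{GST}.

Except in Section~\ref{sec:jumps}, we fix a feedback $\kappa$ with the following property.
\begin{list}{}{}
\item[(N)] The map $\kappa:\R^n\to\U$ is continuous, $F:=f+G\kappa$ is locally Lipschitz on $\R^n\setminus\A$, and $\A$ is globally asymptotically stable for $\HS$ with $u=\kappa(x)$.
\end{list}
Solutions to this closed loop are called \emph{nominal}. Its sets are closed and its maps are continuous, so the converse Lyapunov theorem of \cite{CTG} (see also \cite[Corollary 7.32]{GST}) applies. It gives a smooth $W:\R^n\to\R$ and $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ such that, with $\lambda=1$,
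\begin{equation}\label{eq:W}
\begin{gathered}
\underline\alpha(|x|_\A)\le W(x)\le\overline\alpha(|x|_\A)\ \text{ on }\R^n,\\
\ip{\nabla W}{F}\le-\lambda W\ \text{ on }C,\qquad W\circ g\le W/e\ \text{ on }D.
\end{gathered}
\end{equation}
In what follows, $W$ is any smooth function that satisfies \eqref{eq:W} for some $\lambda\in(0,1]$, and $\Ir:=\{x:W(x)\ge r\}$. Note that $F\ne0$ on $C\setminus\A$.

\begin{definition}[reproduction]\label{def:reproduce}
Feedback laws $\rho_k:C\to\U$ \emph{reproduce} $\kappa$ if, given a compact $S\subset\R^n$ and $T,\varepsilon>0$, the following holds for all large $k$. For every compact solution $\phi$ from $S$ of length at most $T$ under $u=\rho_k(x)$, there is a compact nominal solution $\psi$ with
$$
\dist(\phi,\psi)\le\varepsilon,\qquad \|\rho_k\circ\phi-\kappa\circ\psi\|_2\le\varepsilon.
$$
\end{definition}

The comparison is one-sided, as is usual when solutions need not be unique. It concerns signals along solutions, and does not require that $\rho_k(x)\to\kappa(x)$ at each $x$.

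\section{Control Lyapunov Functions that Determine Solutions}
\label{sec:pin}

\subsection{Construction}

The first result uses only the vector field $F$.

\begin{theorem}\label{thm:series}
Suppose (N) holds. There exist smooth functions $V_k:\R^n\to\R$ and continuous functions $V,\ell:\R^n\to\R$ with the following properties, where $\ell_k:=-\ip{\nabla V_k}{F}$.
\begin{enumerate}
\item[(a)] $V_k-W$ has compact support in $\R^n\setminus\A$, and both $|V_k-W|$ and $|\ip{\nabla(V_k-W)}{F}|$ are at most $\lambda W/10$.
\item[(b)] $V_k\to V$ and $\ell_k\to\ell$ uniformly on $\R^n$.
\item[(c)] Let $\gamma:[t_0,t_1]\to C\setminus\A$ be absolutely continuous, and let $V\circ\gamma$ have bounded variation. Then there is an integrable scalar function $c$ such that $\dot\gamma=cF(\gamma)$ almost everywhere and
\begin{equation}\label{eq:chain}
V(\gamma(t))-V(\gamma(t_0))=-\int_{t_0}^t c(s)\,\ell(\gamma(s))\,ds\qquad\forall t\in[t_0,t_1].
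\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $C\setminus\A$ is empty, take $V_k=W$. Otherwise we proceed in three steps.

\emph{Step 1: local first integrals.} Let $p\in C\setminus\A$. Choose a closed ball about $p$, disjoint from $\A$, on which $F$ is Lipschitz and $\ip{F(p)}{F}\ge|F(p)|^2/2$. Let $\xi(t,x)$ be the local flow of $F$. There are $T>0$ and an open ball $O$ about $p$ such that, for $x\in O$, the curve $\xi(\cdot,x)$ stays in the first ball on $[-T,T]$ and meets the hyperplane $\{y:\ip{F(p)}{y-p}=0\}$ at exactly one time $\tau(x)\in(-T,T)$. The flow is Lipschitz and the crossing speed is bounded below. Hence $\tau$ and
$$
P(x):=\xi(\tau(x),x)
$$
are Lipschitz on $O$.

Let $h$ be a component of $P$. Since $P(\xi(t,x))=P(x)$ for small $|t|$, we have $\ip{\nabla h}{F}=0$ wherever $h$ is differentiable, hence almost everywhere. For a standard mollifier $m_\eta$,
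$$
\ip{\nabla(h*m_\eta)(x)}{F(x)}=\int\ip{\nabla h(y)}{F(x)-F(y)}\,m_\eta(x-y)\,dy.
$$
Thus, as $\eta\to0$, the functions $h*m_\eta$ converge to $h$ and their derivatives along $F$ converge to zero, uniformly on compact subsets of $O$.

Choose a closed ball $B\subset O$ about $p$ and a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $B$ and has compact support in $O$. The interiors of countably many such balls cover $C\setminus\A$. List the corresponding triples $(B,\chi,h)$, for all components $h$, as a sequence $(B_k,\chi_k,h_k)_{k\ge1}$ in which each triple occurs infinitely often.

\emph{Step 2: the series.} Let $V_0:=W$ and $a_0:=1$. Given $V_{k-1}$, choose $a_k\in(0,a_{k-1}/4]$ such that
$$
a_k\big(1+\max|\ip{\nabla\chi_k}{F}|\big)\le2^{-k}\min\{1,\lambda W/10\}\quad\text{on }\supp\chi_k.
$$
Set
$$
\Lambda_k:=\max_{B_k}|\nabla V_{k-1}|,\qquad \omega_k:=k(1+\Lambda_k)/a_k.
$$
By Step 1, there is a function $\tilde h_k$, smooth near $\supp\chi_k$, such that $|\tilde h_k-h_k|\le1/\omega_k$ and $|\ip{\nabla\tilde h_k}{F}|\le1/\omega_k$ on $\supp\chi_k$. Define
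\begin{equation}\label{eq:series}
V_k:=V_{k-1}+a_k\chi_k\sin(\omega_k\tilde h_k).
\end{equation}
The added term and its derivative along $F$ are both at most $2^{-k}\min\{1,\lambda W/10\}$ in absolute value. This proves (a) and (b). Moreover,
\begin{equation}\label{eq:tail}
|V-V_k|\le\sum_{i>k}a_i\le a_k/3.
\end{equation}

\emph{Step 3: curves of bounded variation.} Let $\gamma$ be as in (c), and let $L$ be its arc length. After subdividing the interval, we may assume that $\gamma$ lies in one ball $B$ of the cover. Suppose that a component $h$ of the corresponding map $P$ satisfies $|h(\gamma(t'))-h(\gamma(t))|=\eta>0$ for some $t<t'$.

Take a large $k$ with $(B_k,h_k)=(B,h)$. Between $t$ and $t'$, the continuous function $\omega_k\tilde h_k\circ\gamma$ changes by at least $\omega_k\eta-2$. Hence there are times $s_0<\dots<s_N$, with $N\ge\omega_k\eta/\pi-3$, at which its sine alternates between $1$ and $-1$. Between consecutive times, the last term of \eqref{eq:series} changes by $2a_k$, while $V-V_k$ changes by at most $2a_k/3$ by \eqref{eq:tail}. The absolute changes of $V_{k-1}$ add up to at most $\Lambda_kL$. The variation of $V\circ\gamma$ is therefore at least
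$$
a_kN-\Lambda_kL\ \ge\ (1+\Lambda_k)\Big(\frac{k\eta}{\pi}-L\Big)-3.
$$
Since $k$ can be taken arbitrarily large, this is a contradiction.

Thus $P\circ\gamma$ has a constant value $y$, and $\gamma(t)=\xi(-\tau(\gamma(t)),y)$. It follows that $\dot\gamma=cF(\gamma)$ with $c=-\frac{d}{dt}\tau(\gamma)$, which is integrable. The chain rule gives \eqref{eq:chain} for $(V_k,\ell_k)$, and (b) gives it for $(V,\ell)$.
\end{IEEEproof}

From now on, $V_k$, $V$, $\ell_k$, and $\ell$ are the functions of Theorem~\ref{thm:series}. By (a) and \eqref{eq:W},
\begin{equation}\label{eq:Vk}
0.9\,W\le V_k\le1.1\,W,\qquad \ell_k\ge0.9\,\lambda W\ \text{ on }C,\qquad V_k\circ g\le V_k/2\ \text{ on }D.
\end{equation}
Hence each $V_k$ is a smooth CLF for $\HS$, with any positive definite $\alpha_3\le\lambda\underline\alpha/3$. We fix such an $\alpha_3$.

\subsection{Solutions that obey the decrease inequality}

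By Theorem~\ref{thm:series}, an absolutely continuous curve in $C\setminus\A$ along which $V$ decreases has the direction of $F$. A rank condition also fixes its speed. Call $Z\subset\R^n$ \emph{negligible} if $\{t:z(t)\in Z\}$ has measure zero for every solution $z$ of $\dot z=F(z)$ with values in $C\setminus\A$.
\begin{list}{}{}
\item[(R)] The set $\{x:\rank[\,G(x)\ \ f(x)\,]\le m\}$ is negligible.
\end{list}

\begin{proposition}\label{prop:rank}
Condition (R) holds for every $\kappa$ satisfying (N) in each of the following cases.
\begin{enumerate}
\item[(a)] $x=(y,v)$ and the flows are $\dot y=p(y,v)$, $\dot v=a(x)+B(x)u$, where $p$ is continuously differentiable and both $\partial p/\partial v$ and $B$ have full column rank everywhere.
\item[(b)] $G$ has full column rank everywhere, and one component of the state is a timer, that is, its flow equation is $\dot x_i=1$.
\end{enumerate}
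\end{proposition}

\begin{IEEEproof}
In case (b), the rank is $m+1$ everywhere. In case (a), it is $m+1$ wherever $p\ne0$. Let $z=(y,v)$ solve $\dot z=F(z)$ in $C\setminus\A$. At a nonisolated zero of $p\circ z$, we have $\dot y=0$ and $0=\frac{d}{dt}p(z)=(\partial p/\partial v)\dot v$. Then $F(z)=0$, which is impossible. So the zeros are isolated.
\end{IEEEproof}

Case (a) includes mechanical systems with independent inputs, where $p=v$. It also includes single-input strict-feedback systems of order at least two with nonvanishing gains and, after a linear change of coordinates, controllable single-input linear systems with $n\ge2$. Any continuous-time plant with independent inputs falls under case (b) once a periodically reset timer is appended to its state.

We study solution pairs that satisfy, almost everywhere during flows,
\begin{equation}\label{eq:decrease}
\ip{\nabla V_k(\phi)}{f(\phi)+G(\phi)u}\le-\sigma_k(\phi).
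\end{equation}

\begin{lemma}\label{lem:limit}
Suppose (N) holds. Let $\sigma_k:C\to[0,\infty)$ be continuous and converge locally uniformly to a function $\sigma$ that is positive on $C\setminus\A$. For infinitely many $k$, let $(\phi_k,u_k)$ be a compact solution pair satisfying \eqref{eq:decrease}. Assume that the initial conditions, the lengths, and the norms $\|u_k\|_2$ are bounded. Then there is a compact solution pair $(\phi,u)$ such that, along a subsequence, $\dist(\phi_k,\phi)\to0$ and $u_k\to u$ weakly in $L^2$. Given a negligible set $Z$, at almost every flow time with $\phi\notin\A$ we have $\phi\notin Z$ and
\begin{equation}\label{eq:parallel}
f(\phi)+G(\phi)u=cF(\phi)\quad\text{for some } c\ge\sigma(\phi)/\ell(\phi).
\end{equation}
If (R) holds, then $u=\kappa(\phi)$ at almost every such time.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:Vk} and \eqref{eq:decrease}, $V_k$ does not increase along $\phi_k$, so all $\phi_k$ lie in one compact set. The bound on $\|u_k\|_2$ then makes the functions $\phi_k^j$ equicontinuous. Pass to a subsequence along which the number of jumps is constant, the jump times and final times converge, each $\phi_k^j$ converges uniformly, and $u_k$ converges weakly.

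The integral form of the flow equation is affine in the input, so it passes to the limit. So do the conditions involving $C$, $D$, and $g$, by closedness and continuity. The limit input takes values in $\U$ during flows because $\U$ is closed and convex. Hence the limit $(\phi,u)$ is a solution pair. By Theorem~\ref{thm:series}(b),
\begin{equation}\label{eq:limitdecrease}
V(\phi^j(t'))-V(\phi^j(t))\le-\int_t^{t'}\sigma(\phi^j(s))\,ds\qquad(t_j\le t<t'\le t_{j+1}).
\end{equation}

The flow times with $\phi^j\notin\A$ are covered by countably many compact intervals on which $\gamma:=\phi^j$ avoids $\A$. On each of them $V\circ\gamma$ is monotone, so Theorem~\ref{thm:series}(c) gives $\dot\gamma=cF(\gamma)$. Comparing \eqref{eq:chain} with \eqref{eq:limitdecrease} gives \eqref{eq:parallel}. In particular, $c$ has a positive lower bound on the interval, so a primitive $\beta$ of $c$ has a Lipschitz inverse. By a change of variables, $z:=\gamma\circ\beta^{-1}$ solves $\dot z=F(z)$ in $C\setminus\A$. The set $\{t:\gamma(t)\in Z\}$ is the image under $\beta^{-1}$ of the null set $\{s:z(s)\in Z\}$, and is therefore null.

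Finally, \eqref{eq:parallel} reads $G(\phi)(u-\kappa(\phi))=(c-1)F(\phi)$. The matrices $[\,G\ \ F\,]$ and $[\,G\ \ f\,]$ have the same rank. Where this rank is $m+1$, it follows that $c=1$ and $u=\kappa(\phi)$.
\end{IEEEproof}

\begin{theorem}\label{thm:pin}
Suppose (N) and (R) hold. Let $S\subset\R^n$ be compact and $r,M,\varepsilon>0$. Then, for all large $k$, every compact solution pair $(\phi,u)$ to $\HS$ from $S$ that stays in $\Ir$ and satisfies
$$
\|u\|_2\le M,\qquad \frac{d}{dt}V_k(\phi)\le-\alpha_3(|\phi|_\A)\ \text{ almost everywhere during flows}
$$
has $\dist(\phi,\psi)\le\varepsilon$ for some compact nominal solution $\psi$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:Vk}, such solutions stay in the compact set $\{r\le W\le\frac{11}{9}\max_SW\}$. On this set, $\alpha_3(|x|_\A)$ has a positive lower bound and $V_k\ge0.9\,r$. Each jump at least halves $V_k$. Hence the lengths are bounded independently of $k$ and $M$.

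If the claim failed for infinitely many $k$, we could apply Lemma~\ref{lem:limit} to the offending pairs. Their limit lies in $\Ir$ and satisfies $u=\kappa(\phi)$ almost everywhere. It is thus a nominal solution, which is a contradiction.
\end{IEEEproof}

\section{Minimum Norm State-Feedback Laws with Prescribed Solutions}
\label{sec:laws}

\subsection{Practical recovery of nominal solutions under uncertainty}

Let $\U=\R^m$ and suppose that a commanded input $v$ reaches the plant as
\begin{equation}\label{eq:uncertain}
u=\Delta(t)v+w(t),\qquad \Delta(t)+\Delta(t)^\top\succeq2\theta I,\quad\|\Delta(t)\|\le\Theta,\quad|w(t)|\le d.
\end{equation}
The functions $\Delta$ and $w$ are measurable and unknown, and the constants $0<\theta\le\Theta$ and $d\ge0$ are given. State-dependent uncertainty with these bounds is covered by evaluating it along the solution. Define
$$
b_k(x):=G(x)^\top\nabla V_k(x),\qquad
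\nu_k(x):=\ip{\nabla V_k(x)}{f(x)}+d\,|b_k(x)|+\alpha_3(|x|_\A).
$$
The robust minimum norm law of \cite{FK} for $V_k$ is
\begin{equation}\label{eq:robustlaw}
\hat\rho_k:=-\frac{\max\{\nu_k,0\}}{\theta\,|b_k|^2}\,b_k,
\end{equation}
with $\hat\rho_k:=0$ where $b_k=0$.

\begin{theorem}\label{thm:robust}
Suppose (N) and (R) hold and $\U=\R^m$. On $C\setminus\A$, each $\hat\rho_k$ is continuous and $|\hat\rho_k|\le(|\kappa|+d)/\theta$. Let $S$ be compact and $r,\varepsilon>0$. For all large $k$, every feedback that equals $\hat\rho_k$ on $C\cap\Ir$ has the following properties, for all $\Delta$ and $w$ as in \eqref{eq:uncertain}.
\begin{enumerate}
\item[(a)] Every compact closed-loop solution from $S$ that stays in $\Ir$ is within distance $\varepsilon$ of a nominal solution. Its length is bounded independently of $k$, $\Delta$, and $w$.
\item[(b)] Once a closed-loop solution is outside $\Ir$, it remains in $\{W\le2r\}$.
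\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Since $\ip{\nabla V_k}{f}=-\ell_k-\ip{b_k}{\kappa}$, \eqref{eq:Vk} gives $\nu_k<(|\kappa|+d)|b_k|$ on $C\setminus\A$. This proves the bound. It also shows that $\hat\rho_k$ vanishes near each zero of $b_k$ in $C\setminus\A$, which proves continuity. During flows in $\Ir$,
$$
\frac{d}{dt}V_k\le\ip{\nabla V_k}{f}-\max\{\nu_k,0\}+d\,|b_k|\le-\alpha_3(|x|_\A).
$$
As in the proof of Theorem~\ref{thm:pin}, the solutions in (a) have bounded length and lie in a fixed compact set. The inputs $u=\Delta\hat\rho_k+w$ are therefore bounded in $L^2$, uniformly in $k$, $\Delta$, and $w$. Theorem~\ref{thm:pin} gives (a).

The set $\{V_k\le1.1\,r\}$ contains the complement of $\Ir$ and is contained in $\{W\le2r\}$. It is forward invariant, because $V_k$ decreases during flows outside it and does not increase at jumps. This gives (b).
\end{IEEEproof}

\begin{remark}
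Condition (R) cannot be omitted. For $\dot x=\Delta v$ with $\theta<\Theta$, a static feedback moves the state along the same paths at different speeds when $\Delta=\theta I$ and when $\Delta=\Theta I$. Note also that the bound on the input does not depend on $k$, while no such bound is obtained on $\nabla V_k$. We do not claim robustness to measurement noise or to unmatched disturbances uniformly in $k$.
\end{remark}

\subsection{Global stabilization with reproduction of states and inputs}

Without uncertainty, the inputs are reproduced as well, and (R) can be weakened. Call a pair $(x,u)\in\R^n\times\U$ \emph{efficient} if $u$ is the element of least norm of the closed convex set
\begin{equation}\label{eq:efficient}
\big\{v\in\U: f(x)+G(x)v=c\,\big(f(x)+G(x)u\big)\text{ for some }c\ge1\big\}.
\end{equation}
This notion does not involve a Lyapunov function.
\begin{list}{}{}
\item[(E)] The set of $x$ at which $(x,\kappa(x))$ is not efficient is negligible.
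\end{list}
Where $[\,G\ \ f\,]$ has rank $m+1$, the set \eqref{eq:efficient} is $\{u\}$. Hence (R) implies (E).

\begin{theorem}\label{thm:minnorm}
Suppose (N) holds and $\kappa=0$ on $\A$. Assume one of the following:
\begin{enumerate}
\item[(a)] (R) holds and $\sigma_k(x):=\alpha_3(|x|_\A)$;
\item[(b)] (E) holds and $\sigma_k:=\frac{k}{k+1}\ell_k$.
\end{enumerate}
Then the minimum norm laws $\rho_k$ of $(V_k,\sigma_k)$ are continuous on $C$, satisfy $|\rho_k|\le|\kappa|$, render $\A$ globally asymptotically stable, and reproduce $\kappa$.
\end{theorem}

\begin{IEEEproof}
In both cases, $\alpha_3(|x|_\A)\le\sigma_k\le\ell_k$ on $C$, and $\sigma_k<\ell_k$ on $C\setminus\A$. So $\kappa(x)$ is feasible in \eqref{eq:minnorm}, and strictly so outside $\A$. Hence $\rho_k$ is well defined and stabilizing, and $|\rho_k|\le|\kappa|$. This bound gives continuity at the points of $C\cap\A$.

Let $x_i\to x\in C\setminus\A$ with $x_i\in C$. The sequence $\rho_k(x_i)$ is bounded, and each of its limit points $u^*$ is feasible at $x$. For $\eta\in(0,1)$, the input $u_\eta:=(1-\eta)\rho_k(x)+\eta\kappa(x)$ is strictly feasible at $x$, hence feasible at $x_i$ for large $i$. Thus $|u^*|\le|u_\eta|$. Letting $\eta\to0$ and using the uniqueness of the minimizer gives $u^*=\rho_k(x)$. This proves continuity.

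Suppose that the laws do not reproduce $\kappa$. Then, for some $S$, $T$, $\varepsilon$ and infinitely many $k$, there are solutions $\phi_k$ that violate Definition~\ref{def:reproduce}. They lie in one compact set, so the inputs $u_k:=\rho_k\circ\phi_k$ are uniformly bounded. Let $(\phi,u)$ be the limit given by Lemma~\ref{lem:limit}. By dominated convergence, $\kappa\circ\phi_k\to\kappa\circ\phi$ in $L^2$. For every measurable set of times $E$, weak lower semicontinuity of the norm gives
\begin{equation}\label{eq:lsc}
\int_E|u|^2\le\liminf_k\int_E|u_k|^2\le\limsup_k\int_E|u_k|^2\le\int_E|\kappa\circ\phi|^2.
\end{equation}
Hence $|u|\le|\kappa(\phi)|$ almost everywhere.

Where $\phi\in\A$, this gives $u=0=\kappa(\phi)$. Consider the times at which $\phi\notin\A$. In case (a), Lemma~\ref{lem:limit} gives $u=\kappa(\phi)$ almost everywhere. In case (b), we have $\sigma=\ell$, so \eqref{eq:parallel} holds with $c\ge1$. By (E) and the lemma, $(\phi,\kappa(\phi))$ is efficient at almost every such time, and then $|u|\le|\kappa(\phi)|$ forces $u=\kappa(\phi)$.

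Thus $\phi$ is nominal. By \eqref{eq:lsc}, $\|u_k\|_2\to\|u\|_2$, so the weak convergence of $u_k$ to $\kappa\circ\phi$ is strong. This contradicts the choice of $\phi_k$.
\end{IEEEproof}

Since the states and inputs in this theorem are uniformly bounded, the integral of any continuous running cost over a bounded horizon is matched as well. The cost need not be convex in $u$ or increasing in $|u|$.

\subsection{The case without jumps: necessity and optimality}

In this subsection, $C=\R^n$, $D=\emptyset$, and $\U=\R^m$. Call $x\notin\A$ \emph{regular} if $G$ and $[\,G\ \ f\,]$ both have constant rank near $x$. The regular points form an open dense subset of $\R^n\setminus\A$.

\begin{theorem}\label{thm:necessary}
Let $C=\R^n$, $D=\emptyset$, $\U=\R^m$, and suppose (N) holds. If continuous minimum norm laws, for any CLFs and rates, reproduce $\kappa$, then $(x,\kappa(x))$ is efficient at every regular point $x$. Conversely, if $\kappa=0$ on $\A$ and the nonregular points form a negligible set, then efficiency at the regular points implies that such laws exist.
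\end{theorem}

\begin{IEEEproof}
The converse is Theorem~\ref{thm:minnorm}(b). For the first claim, note that $(x,\rho(x))$ is efficient for every minimum norm law $\rho$. Indeed, every element of \eqref{eq:efficient} with $u=\rho(x)$ is feasible in \eqref{eq:minnorm}.

Let $O$ be an open neighborhood of a regular point $x$ on which both ranks are constant. Then $G^\dagger$ is continuous on $O$, and $f$ belongs to the range of $G$ either nowhere or everywhere on $O$. In the first case, the set \eqref{eq:efficient} is $u+\ker G$, and efficiency means $u=G^\dagger Gu$. In the second case, the set is $u+[0,\infty)\,G^\dagger(f+Gu)+\ker G$, and efficiency means
$$
u=G^\dagger Gu,\qquad\ip{u}{G^\dagger(f+Gu)}\ge0.
$$
In both cases, the efficient pairs form a closed subset of $O\times\R^m$.

Let $\rho_k$ reproduce $\kappa$, and let $\phi_k$ be a solution from $x$ on $[0,1]$ under $\rho_k$. Let $\psi$ be the nominal solution from $x$, on a short interval on which it stays in $O\setminus\A$. By Definition~\ref{def:reproduce} and continuous dependence for $F$, on this interval $\phi_k\to\psi$ uniformly and $\rho_k\circ\phi_k\to\kappa\circ\psi$ in $L^2$. A subsequence converges almost everywhere, so $(\psi(t),\kappa(\psi(t)))$ is efficient for almost every $t$. By closedness, it is efficient at $t=0$.
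\end{IEEEproof}

For the fully actuated system $\dot x=f(x)+u$, every point outside $\A$ is regular, and the condition reads $\ip{\kappa}{f+\kappa}\ge0$. In words, the input must never act as a brake.

We next turn to the cost in the inverse problems of \cite{Kalman,MA}, in which the input penalty is fixed.

\begin{theorem}\label{thm:optimal}
Let $C=\R^n$, $D=\emptyset$, $\U=\R^m$, and $\A=\{0\}$. Suppose that (N) and (R) hold, that $f$, $G$, $\kappa$ are smooth, that $\kappa(0)=0$, and that the Jacobian of $F$ at $0$ is Hurwitz. Then there are smooth, positive definite, radially unbounded functions $q_k$ with the following properties.
\begin{enumerate}
\item[(a)] The problem of minimizing $\int_0^\infty q_k(x)+|u|^2\,dt$ has a smooth value function, and its optimal inputs are exactly those generated by a smooth, globally asymptotically stabilizing feedback $\kappa_k$.
\item[(b)] Let $\phi_k$ and $\psi$ be the optimal and the nominal solution from the same initial state. Then, uniformly for initial states in compact sets,
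$$
\sup_{t\ge0}|\phi_k(t)-\psi(t)|+\|\kappa_k\circ\phi_k-\kappa\circ\psi\|_2\to0.
$$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We first choose $W$ so that \eqref{eq:W} holds together with
\begin{equation}\label{eq:energy}
\ip{\nabla W}{F}\le-\lambda W-|\kappa|^2.
\end{equation}
The linearization provides a positive definite quadratic form $Q$, a number $\lambda\in(0,1/2]$, and an open ball $B$ about $0$ on which $Q$ satisfies \eqref{eq:energy}. Let $\chi\ge0$ be smooth, compactly supported, and equal to $1$ on $B$. Let $W_0$ satisfy \eqref{eq:W} with $1$ in place of $\lambda$. Since $W_0$ is proper and has a positive lower bound outside $B$, there is a smooth, convex, strictly increasing $\zeta$ with $\zeta(0)=0$ and
$$
\tfrac12\zeta'(W_0)W_0\ge|\ip{\nabla(\chi Q)}{F}|+\chi Q+|\kappa|^2\quad\text{outside }B.
$$
As $\zeta'(s)s\ge\zeta(s)$, the function $W:=\chi Q+\zeta(W_0)$ has the required properties.

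Apply Theorem~\ref{thm:series} to this $W$, and define
$$
\kappa_k:=-\tfrac12G^\top\nabla V_k,\qquad q_k:=\ell_k-|\kappa|^2+|\kappa_k-\kappa|^2.
$$
These functions are smooth, $q_k(0)=0$, and $q_k\ge0.9\,\lambda W$ by \eqref{eq:energy}. For all $x$ and $u$,
\begin{equation}\label{eq:HJB}
\ip{\nabla V_k}{f+Gu}=-\ell_k-2\ip{\kappa_k}{u-\kappa}=-q_k-|u|^2+|u-\kappa_k|^2.
\end{equation}
Along a solution $\phi$ of finite cost, $W$ is integrable, so $\liminf_{t\to\infty}V_k(\phi(t))=0$. By \eqref{eq:HJB}, its cost equals $V_k(\phi(0))+\|u-\kappa_k\circ\phi\|_2^2$. Under $u=\kappa_k(x)$, we have
\begin{equation}\label{eq:optdecay}
\frac{d}{dt}V_k=-q_k-|\kappa_k|^2\le-0.8\,\lambda V_k-|\kappa_k|^2,
\end{equation}
so this feedback is globally stabilizing and has finite cost. This proves (a), with value function $V_k$.

By \eqref{eq:energy} and \eqref{eq:optdecay}, the states and the input energies of both loops on $[T,\infty)$ tend to zero as $T\to\infty$, uniformly in $k$ and over compact sets of initial states. It therefore suffices to prove (b) on a fixed interval $[0,T]$, along a subsequence of any given sequence of indices $k$ and initial states $x_k\to x$. If $x=0$, the same two inequalities give the result.

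Let $x\ne0$ and $u_k:=\kappa_k\circ\phi_k$. By \eqref{eq:optdecay}, $\|u_k\|_2^2\le V_k(x_k)$, and \eqref{eq:decrease} holds with $\sigma_k=0.9\,\lambda W$. By Lemma~\ref{lem:limit}, a subsequence converges on $[0,T]$ to a pair $(\phi,u)$ with $u=\kappa(\phi)$ as long as $\phi\ne0$. Since $F$ is smooth and $F(0)=0$, the nominal solution from $x$ never reaches $0$. Hence $\phi$ is that solution. The first equality in \eqref{eq:HJB} gives
$$
2\int_0^T\ip{u_k}{u_k-\kappa(\phi_k)}\,dt=V_k(x_k)-V_k(\phi_k(T))-\int_0^T\ell_k(\phi_k)\,dt.
$$
The right-hand side tends to zero, by Theorem~\ref{thm:series}(b) and \eqref{eq:chain} with $c=1$. By weak convergence, $\int_0^T\ip{\kappa(\phi_k)}{u_k-\kappa(\phi_k)}\,dt\to0$ as well. Hence $\int_0^T|u_k-\kappa(\phi_k)|^2\,dt\to0$. The nominal solutions from $x_k$ also converge to $\phi$ uniformly on $[0,T]$, which completes the proof.
\end{IEEEproof}

There is no conflict with \cite{Kalman,MA}. The return difference inequality describes the response of the loop to signals injected at the plant input. Theorem~\ref{thm:optimal} concerns the unperturbed loop.

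\subsection{The case when the inputs affect only jumps}
\label{sec:jumps}

A jump can pass over the oscillations in \eqref{eq:series}, so the construction does not constrain inputs at jumps. The next result shows that no other construction reproduces every law. Its proof is a revealed preference argument in the sense of \cite{Houthakker}: a state that could have been reached with a smaller input must have a larger value of the CLF.

\begin{theorem}\label{thm:jumps}
Consider $x^+=Ax+bu$ with $u\in\R$. Let $K$ be a gain such that $\Phi:=A+bK$ is Schur and invertible, $(K,A)$ is observable, and
$$
\det A/\det\Phi<1.
$$
Then there is $\varepsilon>0$ with the following property. Let $Y:\R^n\to\R$ be continuous and $\sigma:\R^n\to\R$ positive definite. For $|x|\le1$, let $\rho(x)$ be an input of least absolute value such that $Y(Ax+bu)\le Y(x)-\sigma(x)$. Then $\sup_{|x|\le1}|\rho(x)-Kx|>\varepsilon$.
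\end{theorem}

\begin{IEEEproof}
Let $L:=K\Phi^{-1}$. From $A=\Phi-bK$ we get $\mu:=Lb=1-\det A/\det\Phi>0$. Choose a norm $\|\cdot\|$ in which $\Phi$ is a strict contraction, scaled so that its closed unit ball $B$ and the set $\Phi^{-1}B$ lie in $\{|x|\le1\}$. Since $(K,\Phi)$ is observable, there is $\eta>0$ with $\eta\|b\|\le1/2$ and
$$
\max_{1\le i\le n}|L\Phi^iy|\ge2\eta\qquad\text{whenever }\|y\|\ge1/2.
$$
Choose $\varepsilon\in(0,\eta/2)$ so small that every sequence $y_{i+1}=\Phi y_i+be_i$, with $y_0\in B$ and $|e_i|\le\varepsilon$, stays in $B$ and satisfies $|L(y_i-\Phi^iy_0)|\le\eta$ for $i\le n$.

Suppose that $|\rho(x)-Kx|\le\varepsilon$ for $|x|\le1$. Let $y$ minimize $Y$ on the nonempty compact set $S:=\{z\in B:|Lz|\ge\eta\}$. If $\|y\|\ge1/2$, the closed-loop solution from $y$ returns to $S$ within $n$ jumps. It does so with a smaller value of $Y$, which is impossible.

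Hence $\|y\|<1/2$. Assume $Ly\ge\eta$; the other sign is symmetric. Let $x:=\Phi^{-1}(y+\eta b/2)$. Then $|x|\le1$ and $Kx=Ly+\mu\eta/2\ge\eta$. The input $u:=Kx-\eta/2$ satisfies $Ax+bu=y$ and $0<u<\rho(x)$. By minimality of $\rho(x)$,
$$
Y(y)>Y(x)-\sigma(x)\ge Y(y'),\qquad y':=Ax+b\rho(x).
$$
But $y'=y+sb$ with $0<s<\eta$. Hence $y'\in B$ and $Ly'=Ly+\mu s\ge\eta$, so $y'\in S$. This contradicts the choice of $y$.
\end{IEEEproof}

Neither convexity of $Y$ nor continuity of $\rho$ was assumed. Every controllable pair $(A,b)$ has a nonempty open set of gains to which the theorem applies. It suffices to place stable, nonzero poles away from the spectrum of $A$, with $\det A\cdot\det\Phi\le0$.

\section{Examples}
\label{sec:examples}

In the first example, one oscillating term suffices to constrain the paths, and the error is explicit.

\begin{example}[A law with no gain margin]
Consider
$$
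\dot x=\begin{bmatrix}-1&1\\-1&-3\end{bmatrix}x+\begin{bmatrix}0\\1\end{bmatrix}u,\qquad\kappa(x)=2x_2.
$$
The feedback moves the double pole at $-2$ to $-1\pm i$, so it spends effort to make the response slower and oscillatory. Under $2\kappa$, the closed-loop matrix is nilpotent. An unconstrained minimum norm law remains stabilizing when doubled, since its contribution to the derivative of the CLF is nonpositive. Hence $\kappa$ is not the minimum norm law of any CLF. It also violates Kalman's inequality, which implies the same gain margin. Nevertheless, the plant is controllable, and Theorems~\ref{thm:minnorm} and~\ref{thm:optimal} apply.

In polar coordinates $(R,\vartheta)$, the nominal loop is $\dot R=-R$, $\dot\vartheta=-1$. Its orbits are the spirals on which $h:=\vartheta-\ln R$ is constant. For a positive integer $N$, let
$$
Y_N(x):=R^2\,(2+\cos Nh),\qquad Y_N(0):=0.
$$
This function is continuously differentiable and $\ip{\nabla Y_N}{F}=-2Y_N$, so it is a CLF with rate $|x|^2$. Its minimum norm law is bounded by $|\kappa|$, which gives $|\dot R|\le6R$ in closed loop. Since $Y_N$ decreases,
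$$
\frac{d}{dt}\ln(2+\cos Nh)\le12.
$$
Each passage of $\cos Nh$ from $-1$ to $1$ therefore takes time at least $(\ln3)/12>1/11$. A change of $2\pi(M+1)$ in $Nh$ contains at least $M$ such passages. Hence every nonzero closed-loop solution satisfies
$$
|h(t)-h(0)|\le\frac{2\pi(11t+2)}{N}\qquad\forall t\ge0,
$$
where $h(t)$ is continued along the solution.
\end{example}

\begin{example}[Cancellation in a pendulum with impacts]
Consider a simplified version of the pendulum in \cite{Sanfelice}, with a fixed vertical wall:
$$
\left\{\begin{array}{ll}
\dot x_1=x_2,\quad\dot x_2=-a\sin x_1-bx_2+u&\qquad x_1\ge0\\
x_1^+=0,\quad x_2^+=-e_0x_2&\qquad x_1=0,\ x_2\le0,
\end{array}\right.
$$
where $a,b>0$, $e_0\in[0,1)$, and $\A=\{0\}$. The law
$$
\kappa(x)=a\sin x_1+bx_2-x_1-x_2
$$
cancels gravity and friction, although both help to stabilize the origin locally. Avoiding such cancellations is a standard motivation for minimum norm design.

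Along nominal flows, $x_1^2+x_1x_2+x_2^2$ has derivative equal to its own negative, and at jumps it is multiplied by $e_0^2$. So (N) holds, and (R) holds by Proposition~\ref{prop:rank}(a). By Theorem~\ref{thm:minnorm}(a), there are smooth CLFs whose minimum norm laws, with a rate of the form used in \cite{Sanfelice}, reproduce the motions, the impact times, and the torques of the canceling law. By Theorem~\ref{thm:robust}, the static laws \eqref{eq:robustlaw} keep the motions and the impact times arbitrarily close to nominal ones under bounded torque disturbances and gain errors, until a prescribed neighborhood of the origin is reached.
\end{example}

\end{document}
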